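# A ROTATION-FREE PROOF OF ASSIGNMENT INVARIANCE IN CERTIFIED MULTIPLE KERNEL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel Certified Multiple Kernel Clustering (BC-MKC) guarantees that cluster labels survive kernel perturbations, weight re-optimization, and solver error. The proof of this guarantee imports a Davis–Kahan theorem, aligns two eigenbases by a Procrustes rotation, and then tracks every normalized row. We give a shorter, self-contained proof with the same constants. **First**, we derive the trace inequality of Vu and Lei in two lines. **Second**, we apply it to the nominal and perturbed kernels to obtain the certified projector radius. **Finally**, we observe that row norms and nominal sample-to-core distances are both lengths of projected vectors, so one reverse triangle inequality controls both. The two embeddings never need to be aligned. The argument also removes the hypothesis that the radius be smaller than every row norm.

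## 1 INTRODUCTION

Multiple kernel clustering (MKC) fuses several kernels with learned weights and reads a partition from the leading eigenspace of the result. Perturbing the kernels moves the eigenspace, which moves the weights, which moves the eigenspace again. The main theorem of BC-MKC (Anonymous, 2026, Theorem 2) bounds the total displacement by a radius $R_P$. It then turns this radius into a margin test that certifies individual labels.

The original proof, which is the only one we know of, pays for three difficulties: (1) *only the nominal eigengap is available*, so it invokes the theorem of Yu et al. (2015); (2) *the two embeddings are expressed in unrelated bases*, so it constructs an optimal rotation and estimates it through principal angles; and (3) *row normalization is singular at zero*, so it requires every row norm to exceed $R_P$.

The first difficulty has a known elementary solution (Vu & Lei, 2013). The other two can be avoided, because the decoder uses only lengths, and lengths can be compared without a common basis.

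This note provides:

- **A rotation-free decoding argument.** One inequality between lengths replaces the Procrustes problem, the principal angles, and the perturbation bound for normalized rows.
- **A self-contained proof.** Its only inputs are the spectral theorem, the triangle and Cauchy–Schwarz inequalities, and nonexpansiveness of projection onto a convex set.
- **A slightly stronger certificate.** The radius and the margin test are unchanged, and the row-norm condition is dropped.

## 2 RELATED WORK

### 2.1 Eigenspace Perturbation

Davis & Kahan (1970) bound the movement of an invariant subspace by a residual divided by a spectral separation. Yu et al. (2015) give a version that needs the gap of only one matrix. Their proof uses Weyl's inequality and a Kronecker-product estimate. For leading eigenspaces, Vu & Lei (2013, Lemma 4.2 and Corollary 4.1) argue instead from the curvature of the trace functional. We use their argument and reprove it in full. Cai et al. (2018) study perturbations and residual bounds for general self-consistent eigenproblems, and Liang et al. (2023) study the consistency of MKC weights.

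### 2.2 Assignment Certification

Margin arguments for nearest-center rules are standard; see Sabit & Anjum (2026) for fixed centers. In BC-MKC the centers move with the embedding. Working with a spectral projector in place of eigenvectors is an established idea in planted partition recovery (McSherry, 2001; Cole et al., 2015).

The statement, its constants, the estimate of the weight feedback, and the final margin comparison are due to Anonymous (2026). That paper also uses the usual add-and-subtract device for normalized vectors, row by row after alignment. Our new step applies this device inside the perturbed embedding alone, so that only scalars are compared across embeddings.

### 2.3 Preliminaries

**Norms and projections.** We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. The Euclidean projection $\Pi$ onto the probability simplex $\Delta_M$ is 1-Lipschitz.

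**Leading projectors.** Fix $1\le r<n$. A *top-$r$ projector* of a symmetric $n\times n$ matrix is $\sum_{a\le r}f_af_a^\top$, where $f_1,\dots,f_n$ is an orthonormal eigenbasis with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Ties may be broken arbitrarily.

## 3 PROPOSED

### 3.1 Formulation

Fix symmetric $n\times n$ kernels $K_1,\dots,K_M$, a prior $\boldsymbol\beta_0\in\Delta_M$, and $\mu>0$. Put $K(\boldsymbol\beta)=\sum_j\beta_jK_j$ and $\boldsymbol s(P)=(\langle K_j,P\rangle)_j$.

**Nominal response.** The solver returns weights $\widehat{\boldsymbol\beta}\in\Delta_M$ and a matrix $\widehat U\in\mathbb R^{n\times r}$ with orthonormal columns. Set $\widehat P=\widehat U\widehat U^\top$. The fused kernel $K=K(\widehat{\boldsymbol\beta})$ has exact top-$r$ projector $P_0$ and gap $\gamma_r=\lambda_r(K)-\lambda_{r+1}(K)>0$. The solver reports a fixed-point residual $\eta_{\rm fp}$ and an eigensolver residual $\eta_{\rm eig}=\|K\widehat U-\widehat U(\widehat U^\top K\widehat U)\|_F$, with a safety factor $\sigma\ge1$.

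**Perturbed response.** An admissible perturbation is $\widetilde K_j=K_j+E_j$, with $E_j$ symmetric and $\|E_j\|_2\le\widetilde\varepsilon_j$. The budget $\widetilde\varepsilon_j$ includes any allowance for kernel approximation. Define $\widetilde K(\cdot)$ and $\widetilde{\boldsymbol s}$ from these kernels. A *re-optimized response* is any pair $(\widetilde{\boldsymbol\beta},\widetilde U)$ with $\widetilde U^\top\widetilde U=I_r$ such that

$$
\widetilde{\boldsymbol\beta}=\Pi\big[\boldsymbol\beta_0+\widetilde{\boldsymbol s}(\widetilde P)/\mu\big],\qquad
\widetilde P=\widetilde U\widetilde U^\top\text{ is a top-}r\text{ projector of }\widetilde K(\widetilde{\boldsymbol\beta}).\tag{1}
$$

The constants of BC-MKC are

$$
\begin{gathered}
D_\varepsilon=\|\widetilde{\boldsymbol\varepsilon}\|_\infty,\qquad
A_\varepsilon=r\|\widetilde{\boldsymbol\varepsilon}\|_2/\mu,\qquad
\kappa=\|(\|K_j\|_2)_j\|_2,\\
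B_K=\|(\|K_j\|_F)_j\|_2/\mu,\qquad
L=2\sqrt{2r}/\gamma_r,\qquad
\chi=L\kappa B_K.
\end{gathered}
$$

**Fixed-core decoder.** Write row $\ell$ of $\widehat U$ as $\nu_\ell z_\ell^\top$, with $\nu_\ell>0$ and $\|z_\ell\|_2=1$. For a fixed core matrix $A\in\mathbb R^{n\times k}$, define

$$
g_c=\sum_\ell A_{\ell c}z_\ell,\qquad D_{ic}=\|z_i-g_c\|_2^2,\qquad c_i=\arg\min_cD_{ic}.
$$

Define $\widetilde\nu_\ell,\widetilde z_\ell,\widetilde g_c,\widetilde D_{ic}$ in the same way from $\widetilde U$ and the same $A$. If a perturbed row is zero, set $\widetilde\nu_\ell=0$ and $\widetilde z_\ell=0$.

### 3.2 Certification

**Assumption 1** (Feedback and residual bounds)**.** *We have $\chi<1$ and*

$$
\big\|\widehat{\boldsymbol\beta}-\Pi[\boldsymbol\beta_0+\boldsymbol s(P_0)/\mu]\big\|_2\le\sigma\eta_{\rm fp},\qquad
\|\widehat P-P_0\|_F\le2\sqrt2\,\sigma\eta_{\rm eig}/\gamma_r.\tag{2}
$$

These conditions are part of Assumption 2 of BC-MKC. The two inequalities are its residual-validity clauses, in the form used in Eqs. (29) and (32) of that paper.

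**Theorem 1** (Assignment invariance)**.** *Under Assumption 1, every re-optimized response to every admissible perturbation satisfies*

$$
\|\widetilde P-\widehat P\|_F\le R_P:=\frac{L(D_\varepsilon+\kappa A_\varepsilon)+2\sqrt2\,\sigma\eta_{\rm eig}/\gamma_r+\sigma L\kappa\eta_{\rm fp}}{1-\chi}\tag{3}
$$

*and $\|\widetilde{\boldsymbol\nu}-\boldsymbol\nu\|_2\le R_P$. Put*

$$
h_{ic}=\nu_i^{-2}+\sum_\ell A_{\ell c}^2\nu_\ell^{-2}-2A_{ic}\nu_i^{-2},\qquad
\delta_{ic}=2R_P\sqrt{h_{ic}},\qquad
e_{ic}=2\sqrt{D_{ic}}\,\delta_{ic}+\delta_{ic}^2 .
$$

*Let $S$ be the set of samples $i$ for which*

$$
D_{id}-D_{ic_i}>e_{ic_i}+e_{id}\quad\text{for all }d\ne c_i.\tag{4}
$$

*Then each $i\in S$ has $c_i$ as its unique nearest perturbed core. Hence the co-assignment matrix $(\mathbf 1\{c_i=c_{i'}\})_{i,i'}$ is unchanged on $S\times S$, and is unchanged everywhere if all samples pass.*

Theorem 1 contains Theorem 2 of BC-MKC. Under the extra hypothesis $R_P<\min_\ell\nu_\ell$ made there, the bound on $\widetilde{\boldsymbol\nu}-\boldsymbol\nu$ excludes zero rows, so our convention for them is never used.

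The original proof also gives a sufficient check for the second inequality in Eq. (2). Theorem 1 does not depend on this check, but we prove it too, so that every part of the original argument is covered. It is a case of the residual bound of Davis & Kahan (1970).

**Proposition 1** (Eigensolver check)**.** *Suppose every eigenvalue of $\widehat U^\top K\widehat U$ is at distance at least $\gamma_r/(2\sigma)$ from each of $\lambda_{r+1}(K),\dots,\lambda_n(K)$. Then the second inequality in Eq. (2) holds.*

Appendix A proves both statements.

## 4 COMPARISON

### 4.1 Proof Ingredients

Table 1 compares our argument with the six-step proof in Appendix D of BC-MKC.

| Task | Original proof | This proof |
|---|---|---|
| Kernel error to projector error | Cites Yu et al. (2015) | Trace inequality, proved in Eqs. (5)–(6) |
| Weight feedback | Nonexpansiveness | The same |
| Optional eigensolver check | Sylvester equation bound | One expansion, reusing Eq. (5) |
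| Matching the two bases | Procrustes rotation and principal angles | Not needed |
| Keeping rows nonzero | Assumes $R_P<\min_\ell\nu_\ell$ | Not needed |
| Error of each normalized row | Separate estimate after rotation | Not needed |
| Distance error | Sums the aligned row errors | Reverse triangle inequality, Eq. (9) |

Table 1: Ingredients of the two proofs.

### 4.2 Ablation of Hypotheses

**Regularity conditions.** We do not use the invariant set, the fixed simplex face, differentiability, a perturbed eigengap, or the condition $(D_\varepsilon+\kappa A_\varepsilon)/(1-\chi)<\gamma_r/2$. The original statement assumes these, although its proof also makes little use of them.

**Row-norm condition.** Dropping $R_P<\min_\ell\nu_\ell$ can change the verifier's answer. Take $M=1$, $n=3$, $r=k=2$, and let $\widehat U$ have rows $(1,0)$, $(0,\sqrt{1-t^2})$, $(0,t)$ with $t=0.01$. Let $K_1=\widehat P/2$ and $\mu=10$. Both residuals vanish and $\chi=2\sqrt2/10<1$. Use samples 1 and 2 as the two cores, and choose the budget so that $R_P=0.1$.

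The original verifier abstains on all samples because $\nu_3<R_P$. For samples 1 and 2, however, the assigned core has $D=h=0$. The competing core has $D=2$ and $h<2.01$, so $\delta<0.3$ and $e<1$. Theorem 1 certifies both samples.

### 4.3 Limitations

*i) Scope.* As in BC-MKC, the prior and the core matrix are frozen, and the residual bounds must be valid. *ii) Training.* We do not revisit the separate result of that paper on convergence and differentiability of the lower iteration, which the certificate does not require.

## 5 CONCLUSION

The BC-MKC certificate follows from two elementary inequalities, each used twice. The trace inequality is applied to the nominal and the perturbed kernel. The length inequality is applied to row norms and to sample-to-core distances. This recovers the original radius and margin test without aligning eigenbases or restricting the smallest row norm.

## SUMMARY OF THE APPENDIX

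- §A proves Theorem 1 and Proposition 1.
- §B covers two other ways of accounting for solver error.

## A PROOF OF THEOREMS

### Proof of Theorem 1

*Proof.* ① **We start with two facts about traces.** Let $F$ be symmetric, with sorted eigenpairs $(\lambda_a,f_a)$ and corresponding top-$r$ projector $P$. Let $Q$ be any orthogonal projector of rank $r$. The numbers $q_a=f_a^\top Qf_a$ lie in $[0,1]$ and sum to $r$, so

$$
\sum_{a>r}q_a=\sum_{a\le r}(1-q_a)=r-\langle P,Q\rangle=\tfrac12\|P-Q\|_F^2.\tag{5}
$$

This gives the Vu–Lei inequality

$$
\langle F,P-Q\rangle=\sum_{a\le r}\lambda_a(1-q_a)-\sum_{a>r}\lambda_aq_a\ \ge\ \tfrac12(\lambda_r-\lambda_{r+1})\|P-Q\|_F^2\ \ge\ 0.\tag{6}
$$

We also use the *rank bound* $|\langle G,X\rangle|\le\sqrt{\operatorname{rank}X}\,\|G\|_2\|X\|_F$ for symmetric $X$. It follows by expanding $X$ in its eigenbasis and applying Cauchy–Schwarz to its nonzero eigenvalues.

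② **We obtain the radius by using Eq. (6) at both endpoints.** Put $X=\widetilde P-P_0$, which has rank at most $2r$, and

$$
G=\widetilde K(\widetilde{\boldsymbol\beta})-K=\sum_j\widetilde\beta_jE_j+\sum_j(\widetilde\beta_j-\widehat\beta_j)K_j .
$$

Add Eq. (6) for $(F,P,Q)=(K,P_0,\widetilde P)$ and for $(K+G,\widetilde P,P_0)$. With the rank bound, this gives

$$
\tfrac12\gamma_r\|X\|_F^2\le\langle G,X\rangle\le\sqrt{2r}\,\|G\|_2\|X\|_F.\tag{7}
$$

Since $\widetilde{\boldsymbol\beta}\in\Delta_M$, it follows that $\|X\|_F\le L\|G\|_2\le L(D_\varepsilon+\kappa\|\widetilde{\boldsymbol\beta}-\widehat{\boldsymbol\beta}\|_2)$.

Let $x=\|X\|_F+\|P_0-\widehat P\|_F$. Coordinate $j$ of $\widetilde{\boldsymbol s}(\widetilde P)-\boldsymbol s(P_0)$ is $\langle E_j,\widetilde P\rangle+\langle K_j,X\rangle$. By the rank bound and Cauchy–Schwarz, its absolute value is at most $r\widetilde\varepsilon_j+\|K_j\|_F\,x$. As $\Pi$ is 1-Lipschitz, Eqs. (1)–(2) give $\|\widetilde{\boldsymbol\beta}-\widehat{\boldsymbol\beta}\|_2\le\sigma\eta_{\rm fp}+A_\varepsilon+B_Kx$. Therefore

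$$
x\le L\big(D_\varepsilon+\kappa(\sigma\eta_{\rm fp}+A_\varepsilon+B_Kx)\big)+2\sqrt2\,\sigma\eta_{\rm eig}/\gamma_r=(1-\chi)R_P+\chi x.\tag{8}
$$

Since $\chi<1$, we get $\|\widetilde P-\widehat P\|_F\le x\le R_P$.

③ **We certify the labels by comparing lengths.** If $U$ has orthonormal columns, then $\|U^\top v\|_2=\|UU^\top v\|_2$. So for every $v\in\mathbb R^n$,

$$
\big|\|\widetilde U^\top v\|_2-\|\widehat U^\top v\|_2\big|\le\|(\widetilde P-\widehat P)v\|_2.\tag{9}
$$

Taking $v$ to be each coordinate vector and summing squares gives $\|\widetilde{\boldsymbol\nu}-\boldsymbol\nu\|_2\le R_P$.

Now fix $i,c$ and take $v_\ell=(\mathbf 1\{\ell=i\}-A_{\ell c})/\nu_\ell$. Then $\|v\|_2^2=h_{ic}$, and

$$
z_i-g_c=\widehat U^\top v,\qquad
\widetilde z_i-\widetilde g_c=\sum_\ell v_\ell\nu_\ell\widetilde z_\ell=\widetilde U^\top v+\sum_\ell v_\ell(\nu_\ell-\widetilde\nu_\ell)\widetilde z_\ell.\tag{10}
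$$

Because $\|\widetilde z_\ell\|_2\le1$, the last sum has norm at most $R_P\|v\|_2$ by Cauchy–Schwarz. By Eq. (9), the lengths of $\widetilde U^\top v$ and $\widehat U^\top v$ also differ by at most $R_P\|v\|_2$. Hence $\widetilde D_{ic}^{1/2}=D_{ic}^{1/2}+t$ with $|t|\le\delta_{ic}$, and squaring gives $|\widetilde D_{ic}-D_{ic}|\le e_{ic}$.

For $i\in S$, Eq. (4) now yields $\widetilde D_{id}>\widetilde D_{ic_i}$ for all $d\ne c_i$. The labels on $S$, and therefore their co-assignments, are unchanged. ∎

### Proof of Proposition 1

*Proof.* Let $(t_b,w_b)_{b\le r}$ be orthonormal eigenpairs of $\widehat U^\top K\widehat U$, and put $y_b=\widehat Uw_b$, so that $\widehat P=\sum_by_by_b^\top$. Expanding in the sorted eigenbasis $(\lambda_a,f_a)$ of $K$ and using Eq. (5),

$$
\eta_{\rm eig}^2=\sum_{b\le r}\|(K-t_bI)y_b\|_2^2\ge\sum_{b\le r<a}(\lambda_a-t_b)^2(f_a^\top y_b)^2\ge\frac{\gamma_r^2}{4\sigma^2}\sum_{a>r}f_a^\top\widehat Pf_a=\frac{\gamma_r^2}{8\sigma^2}\|\widehat P-P_0\|_F^2.
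$$

Taking square roots gives the claim. ∎

## B ADDITIONAL RESIDUAL CONVENTIONS

**Residual measured at the computed projector.** A solver has access to $\widehat P$ rather than $P_0$. Theorem 1 remains true if $\boldsymbol s(P_0)$ is replaced by $\boldsymbol s(\widehat P)$ in Eq. (2). In step ②, the term $\langle K_j,X\rangle$ becomes $\langle K_j,\widetilde P-\widehat P\rangle$, whose absolute value is still at most $\|K_j\|_F\,x$.

**Numerical perturbed endpoint.** Suppose the perturbed solver returns approximate weights $\widetilde{\boldsymbol\beta}\in\Delta_M$ and a rank-$r$ orthogonal projector $P'$. Let $\widetilde P$ be an exact top-$r$ projector of $\widetilde K(\widetilde{\boldsymbol\beta})$. As BC-MKC prescribes, let the budgets in Eq. (2) bound the totals over both endpoints: the sum of the two fixed-point defects, and the sum of the two projector errors. Add $\|P'-\widetilde P\|_F$ to the definition of $x$. Then Eq. (8) holds as written, so $\|P'-\widehat P\|_F\le R_P$, and step ③ applies to any orthonormal basis of the range of $P'$.
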